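\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Gauss-Seidel iteration method for dense generalized absolute value equations with random signs: an $M$-matrix condition on squared entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Gauss-Seidel (GGS) method for $Ax-B|x|=b$ is known to converge when $A$ has positive diagonal and $\langle A\rangle-|B|$ is an $M$-matrix. This condition is optimal for the worst signs of the entries. Typical signs are treated here. The off-diagonal pairs $(a_{ij},b_{ij})$ are independent, symmetrically distributed, subgaussian and of size $n^{-1/2}$ relative to the diagonal, and the components of $b$ are independent, symmetric and subgaussian with bounded densities. An explicit matrix $V\ge0$ is formed from the mean squares of the entries. For large $n$ and a given initial vector of norm $O(\sqrt n)$, the following holds with high probability. If $\rho(V)\le1-\eps$, the GGS method converges linearly, with a factor bounded essentially by the square root of the Gauss-Seidel factor of $I-V$. If $\rho(V)\ge1+\eps$, the iterates grow geometrically during the first $n^c$ sweeps, for some $c>0$. When $B$ has zero diagonal, the criterion is the known one with every entry squared.
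\end{abstract}

\section{Introduction}
This paper concerns the generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|=b,
\end{equation}
with data $A,B\in\R^{n\times n}$ and $b\in\R^n$, the absolute value being taken componentwise. The system goes back to Rohn \cite{rohn2004}, and it contains the linear complementarity problem (LCP). It has exactly one solution for every $b$ if and only if $A-BD$ is nonsingular for all diagonal $D$ with $|D|\le I$ \cite{wush2021}. See \cite{survey} for a survey of theory and algorithms.

Edalatpour et al.\ \cite{edhs2017} adapted the Gauss-Seidel method to the case $B=I$, and Luo et al.\ \cite{luo2025} extended it to arbitrary $B$. Write $A=D_A-L_A-U_A$ and $B=D_B-L_B-U_B$ for the splittings into diagonal, strictly lower and strictly upper triangular parts. One sweep of their generalized Gauss-Seidel (GGS) method solves
\begin{equation}\label{eq:ggs}
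(D_A-L_A)x^{(k+1)}-(D_B-L_B)|x^{(k+1)}|=U_Ax^{(k)}-U_B|x^{(k)}|+b
\end{equation}
by forward substitution, which is possible when $D_A>|D_B|$. By \cite[Theorem~3.2]{luo2025}, the method converges if, in addition,
\begin{equation}\label{eq:old}
\langle A\rangle-|B|\ \text{ is an $M$-matrix},
\end{equation}
where $\langle A\rangle$ is the comparison matrix. The analyses of related methods in \cite{rohf2014,armijo,xiqh2024,chenxia} likewise rest on dominance conditions or norm bounds.

Condition \eqref{eq:old} involves only the moduli of the entries, and no weaker condition on the moduli is sufficient. Indeed, let $A=\langle A\rangle$, $B\ge0$, $b>0$ and $x^{(0)}=0$. All iterates are then nonnegative, so a limit $x\ge 0$ would satisfy $(\langle A\rangle-|B|)x>0$, and this forces \eqref{eq:old}. For dense matrices the condition is severe, since entries of comparable size must be $O(1/n)$ relative to the diagonal. In the random experiment of \cite[Example~4.3]{luo2025}, the off-diagonal entries are drawn with one sign and four orders of magnitude below the diagonal of $A$. This suggests a question. \emph{What takes the place of \eqref{eq:old} when the signs are typical?}

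We answer it for dense systems with independent, symmetrically distributed, subgaussian data, in which the off-diagonal entries have size $n^{-1/2}$ and the $b_i$ have bounded densities. The precise assumptions are (A1)--(A3) in Section~\ref{sec:main}. Define $V$ by $V_{ii}=0$ and
\begin{equation}\label{eq:V}
V_{ij}=\frac12\,\E\left[\Big(\frac{a_{ij}-b_{ij}}{a_{jj}-b_{jj}}\Big)^2+\Big(\frac{a_{ij}+b_{ij}}{a_{jj}+b_{jj}}\Big)^2\right],\qquad i\ne j,
\end{equation}
and let $\lambda$ be the spectral radius of the Gauss-Seidel iteration matrix of $I-V$. For large $n$ and a given initial vector, we prove that with high probability:
\begin{itemize}
\item if $\rho(V)\le1-\eps$, the whole sequence \eqref{eq:ggs} converges to a solution, with factor at most $((1+\eps/2)\lambda)^{1/2}$ (Theorem~\ref{thm:conv});
\item if $\rho(V)\ge1+\eps$, the iterates grow by a factor close to $\sqrt\lambda>1$ per sweep during the first $n^c$ sweeps (Theorem~\ref{thm:div}).
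\end{itemize}
The criterion is thus that $I-V$ be an $M$-matrix. If $D_B=0$ and only the signs of the matrix entries are random, it reads
\begin{equation}\label{eq:new}
\langle A\circ A\rangle-B\circ B\ \text{ is an $M$-matrix},
\end{equation}
where $\circ$ is the entrywise product. The admissible entries are larger than in \eqref{eq:old} by a factor of order $\sqrt n$.

Thresholds given by the Perron root of a matrix of variances are familiar elsewhere. Alt et al.\ \cite{aek} determined the spectral radius of a random matrix with a variance profile, which settles the linear Jacobi method. For nonlinear dynamics, such thresholds were predicted by mean-field arguments for neural networks \cite{scs,aljadeff} and Lotka-Volterra systems \cite{bunin}. The closest rigorous results that we know on nonlinear iterations are those of Han \cite{han} and Dandi et al.\ \cite{dandi}. The former treats simultaneous updates, with general entries and variance profiles, for a number of steps bounded by a power of $\log n$. The latter treats a block approximation of sequential updates, with a symmetric Gaussian matrix, for a fixed number of sweeps. Neither gives convergence of \eqref{eq:ggs} as $k\to\infty$ for a given system.

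The difficulty is that every sweep reuses the same matrices. We regard the GGS method as a communication protocol in which the owner of row $i$ announces one number per sweep. A few rounded numbers reveal so little about the rows that, on average, they act on the iterates like fresh samples. The ingredients of this argument are known: the rectangle property of protocols \cite{kn}, the moment argument behind level-$k$ inequalities \cite[Chapter~9]{odonnell}, and Appell polynomials \cite{avram}. We also use the standard leave-one-out, or cavity, idea.

Section~\ref{sec:pre} collects notation and auxiliary facts. Section~\ref{sec:main} contains the two theorems and their proofs. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The following notation is used throughout.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, $e_m$ is the $m$th unit vector, and $\mathbf1$ is the vector of ones.
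\item $X_L$ and $X_U$ are the strictly lower and strictly upper triangular parts of $X$.
\item $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$, componentwise for vectors.
\item $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$ and $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. Recall that $\|X\|_{L^p}\le C\sqrt p\,\|X\|_{\psi_2}$ for scalar $X$.
\item A number $K\ge1$ is fixed. Positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $K$ and may change from line to line. Further dependence is shown by a subscript. The dimension $n$ is always large enough in terms of the fixed parameters.
\end{itemize}
The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $M$-matrix is a matrix $sI-X$ with $X\ge0$ and $\rho(X)<s$. A random vector $X$ is called symmetric if $X$ and $-X$ have the same law.

\begin{lem}[{\cite[Theorem 4.4.5]{vershynin}}]\label{lem:norm}
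Let $X$ be an $m\times m'$ matrix with independent centered entries of $\psi_2$-norm at most $s$. Then $\|X\|\le Cs(\sqrt m+\sqrt{m'}+t)$ with probability at least $1-2e^{-t^2}$.
\end{lem}

The next lemma combines Burkholder's inequality in Hilbert space with Minkowski's inequality.

\begin{lem}[\cite{burkholder}]\label{lem:burk}
If $X_1,X_2,\ldots$ is a finite martingale difference sequence in a Euclidean space and $p\ge2$, then $\|\sum_tX_t\|_{L^p}\le p\,(\sum_t\|X_t\|_{L^p}^2)^{1/2}$.
\end{lem}

We also need a quantitative form of the Stein-Rosenberg theorem \cite{varga}.

\begin{lem}\label{lem:weights}
Let $V$ have zero diagonal and $c/n\le V_{ij}\le C/n$ for $i\ne j$. Put $\lambda=\rho((I-V_L)^{-1}V_U)$. Then $c\le\lambda\le C$. Moreover, $\lambda\le\rho(V)$ if $\rho(V)\le1$, and $\lambda\ge\rho(V)$ if $\rho(V)\ge1$. There are vectors $w,f$ with all components in $[c,C]$ such that
\begin{equation}\label{eq:weights}
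w^\top(I-V_L)=\lambda^{-1}w^\top V_U,\qquad f^\top(I-V_L)=\mathbf1^\top.
\end{equation}
\end{lem}

\begin{proof}
The function $t\mapsto\rho(V_L+t^{-1}V_U)$ decreases continuously from $\infty$ to $0$ on $(0,\infty)$. At a point $t$ where it equals $1$, the Perron vector is a positive eigenvector of $(I-V_L)^{-1}V_U\ge0$ with eigenvalue $t$, so $t=\lambda$. Comparing $V_L+t^{-1}V_U$ with $t^{-1}V$ at $t=\rho(V)$ gives the inequalities between $\lambda$ and $\rho(V)$.

If all off-diagonal entries equal $r/n$, testing with the vector $(t^{j/n})_j$ shows that $\lambda$ is the root of
\begin{equation}\label{eq:root}
\frac rn\sum_{s=1}^{n-1}\lambda^{-s/n}=1.
\end{equation}
This root has a finite positive limit as $n\to\infty$. Since $\lambda$ is monotone in $V$, we get $c\le\lambda\le C$ in general.

The off-diagonal entries of $Y=V_L+\lambda^{-1}V_U$ therefore lie in $[c/n,C/n]$. Let $w$ be its left Perron vector with $\mathbf1^\top w=n$. From $w=Y^\top w$ we obtain first $w_j\le C$ and then $w_j\ge c$. Finally, $f_j=1+\sum_{i>j}V_{ij}f_i$ gives $1\le f_j\le(1+C/n)^n$.
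\end{proof}

\section{The GGS method for GAVEs with random signs}\label{sec:main}
In this section we assume the following, with $V$ given by \eqref{eq:V}.
\begin{itemize}
\item[(A1)] $D_A$, $D_B$ and $x^{(0)}$ are deterministic, $K^{-1}\le a_{ii}\pm b_{ii}\le K$, and $\|x^{(0)}\|\le K\sqrt n$.
\item[(A2)] The pairs $(a_{ij},b_{ij})$, $i\ne j$, and the numbers $b_i$ are mutually independent and symmetric. The $\psi_2$-norms of $\sqrt n\,a_{ij}$, $\sqrt n\,b_{ij}$ ($i\neq j$) and $b_i$ are at most $K$, and each $b_i$ has a density bounded by $K$.
\item[(A3)] $V_{ij}\ge1/(Kn)$ for $i\ne j$.
\end{itemize}
The laws need not be identical, and $a_{ij}$ may depend on $b_{ij}$. Matrices with prescribed moduli of order $n^{-1/2}$ and independent random signs are included. Let $\lambda,w,f$ be as in Lemma~\ref{lem:weights}. For $\eps\in(0,1/2]$ we write
$$\lambda_\pm=(1\pm\eps/2)\lambda.$$

We first rewrite the iteration. Put $y_i=a_{ii}x_i-b_{ii}|x_i|$. This change of variables preserves signs, and it and its inverse are $K$-Lipschitz. Let $\psi(t)=(t^+,t^-)^\top$ and, for $i\ne j$,
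$$g_{ij}=(g_{ij}^{(1)},g_{ij}^{(2)})^\top=\Big(\frac{a_{ij}-b_{ij}}{a_{jj}-b_{jj}},\ \frac{a_{ij}+b_{ij}}{a_{jj}+b_{jj}}\Big)^\top.$$
Then $a_{ij}x_j-b_{ij}|x_j|=g_{ij}^\top\psi(y_j)$, so a sweep $y'\to y$ of \eqref{eq:ggs} is
\begin{equation}\label{eq:sweep}
y_i=b_i-\sum_{j<i}g_{ij}^\top\psi(y_j)-\sum_{j>i}g_{ij}^\top\psi(y'_j)=\xi_i^\top v,\qquad i=1,\ldots,n.
\end{equation}
Here $\xi_i,v\in\R^{4n+1}$ are defined, with $\Psi(y)=(\psi(y_j))_{j=1}^n$, by
$$\xi_i=\big(b_i,\ (-\sqrt n\,g_{ij}1_{j<i})_j,\ (-\sqrt n\,g_{ij}1_{j>i})_j\big),\qquad v=\big(1,\ \Psi(y)/\sqrt n,\ \Psi(y')/\sqrt n\big).$$
We call $v$ the \emph{query} of the sweep. The vectors $\xi_i$ are independent. Each consists of independent blocks of length at most two, whose coordinates have $\psi_2$-norm at most $C$. Note that $\|\Psi(y)\|=\|y\|$ and $\|\Psi(y)-\Psi(\tilde y)\|\le\|y-\tilde y\|$. Define the deterministic polynomials
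$$\phi_{i,r}(v)=\E(\xi_i^\top v)^r,\qquad v\in\R^{4n+1}.$$
They will later be evaluated at random vectors.

In a \emph{protocol} with $R$ rounds, players $1,\ldots,n$ each write one symbol per round, in this order. The symbol of player $i$ is a measurable function of $\xi_i$ and of all earlier symbols.

\begin{lem}\label{lem:protocol}
Consider a protocol with $R$ rounds and an alphabet of at most $e^\ell$ symbols, and suppose that $p=R\ell\ge2$. Let $\mathcal F$ be the $\sigma$-field generated by all symbols written. For each integer $d\ge1$ and each deterministic $\gamma\in[-1,1]^n$, with probability at least $1-C_dn^de^{-p}$,
$$\sup_{\|v\|\le1}\Big|\sum_i\gamma_i\big(\E[(\xi_i^\top v)^d\mid\mathcal F]-\phi_{i,d}(v)\big)\Big|\le C_d\,p^{2d+1}\sqrt{nR}.$$
\end{lem}

\begin{proof}
Define the Appell polynomials $P_{i,\alpha}$ of $\xi_i$, indexed by multi-indices $\alpha$, through the power series
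$$e^{\xi_i^\top v}\big/\E e^{\xi_i^\top v}=\sum_\alpha P_{i,\alpha}v^\alpha .$$
By independence, $P_{i,\alpha}$ is a product over the blocks. A block on which $\alpha$ restricts to $\beta\ne0$ contributes a centered polynomial of degree $|\beta|$ in that block, with $L^p$-norm at most $C_{|\beta|}p^{|\beta|/2}$. The other blocks contribute $1$. Put $X_{i,r}=(P_{i,\alpha})_{|\alpha|=r}$. We claim that
\begin{equation}\label{eq:hyper}
\|H^\top X_{i,r}\|_{L^p}\le C_rp^{2r}\|H\|\quad\text{for every deterministic }H.
\end{equation}
This is trivial for $r=0$. For $r\ge1$, group the terms by the last block $j$ on which $\alpha$ is nonzero and by the restriction $\beta$ to that block. For each of the at most $C_r$ values of $\beta$, the groups form a martingale difference sequence in $j$. The $j$th difference is the factor of block $j$ times an independent sum of the same kind of order $r-|\beta|$. Lemma~\ref{lem:burk} and induction bound the $L^p$-norm of the total by $C_rp^{1+|\beta|/2+2(r-|\beta|)}\|H\|\le C_rp^{2r}\|H\|$. This proves \eqref{eq:hyper}.

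Let $\mathcal F_t$ be generated by the first $t$ symbols. The event that these symbols take given values is a product $\bigcap_i\{\xi_i\in S_{i,t}\}$, and only the set of the writing player changes at time $t$. So, given $\mathcal F_t$, the vector $\xi_i$ has its original law conditioned on $S_{i,t}$. Let $\pi_{i,t}$ be the measure of $S_{i,t}$ under the original law. If all $\xi_j$ with $j\ne i$ are fixed and $\xi_i$ varies, the transcript is determined by the at most $R$ symbols of player $i$. The resulting sets $S_{i,t}$ form a partition into at most $e^p$ parts, and hence $\E\,\pi_{i,t}^{-1}\le e^p$. By H\"older's inequality and \eqref{eq:hyper}, for $1\le r\le d$,
$$\|\E[X_{i,r}\mid\mathcal F_t]\|\le C_dp^{2d}\pi_{i,t}^{-1/p},\qquad\text{so}\qquad\|\E[X_{i,r}\mid\mathcal F_t]\|_{L^p}\le C_dp^{2d}.$$
For deterministic $|\gamma'_i|\le C_d$, the martingale $\sum_i\gamma'_i\E[X_{i,r}\mid\mathcal F_t]$ starts at zero and has $nR$ increments. Each increment involves a single $i$. Lemma~\ref{lem:burk} and Markov's inequality give, with probability at least $1-e^{-p}$,
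\begin{equation}\label{eq:mart}
\Big\|\sum_i\gamma'_i\,\E[X_{i,r}\mid\mathcal F]\Big\|\le C_dp^{2d+1}\sqrt{nR}.
\end{equation}

It remains to pass to ordinary powers. Write $\log\E e^{\xi_i^\top v}=\sum_\beta\kappa_{i,\beta}v^\beta$. Only multi-indices $\beta\neq0$ supported in one block occur, and $|\beta|\ge2$ outside the first block. Those with $|\beta|\le d$ number at most $C_dn$. They satisfy $|\kappa_{i,\beta}|\le C_d$, and $\sum_\beta|v^\beta|\le C_d$ if $\|v\|\le1$. Comparing terms of degree $d$ yields
$$(\xi_i^\top v)^d-\phi_{i,d}(v)=\sum_{r=1}^d\sum_{q=0}^{d-r}\frac{d!}{q!}\sum_{|\beta_1|+\cdots+|\beta_q|=d-r}\ \prod_{l=1}^q\big(\kappa_{i,\beta_l}v^{\beta_l}\big)\sum_{|\alpha|=r}P_{i,\alpha}v^\alpha.$$
Apply \eqref{eq:mart} with $\gamma'_i=\gamma_i\prod_l\kappa_{i,\beta_l}$ for each of the at most $C_dn^d$ tuples $(r,\beta_1,\ldots,\beta_q)$. Since $\sum_{|\alpha|=r}v^{2\alpha}\le\|v\|^{2r}\le1$, the lemma follows.
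\end{proof}

Fix $d\ge4$ and put
$$N=\lfloor n^{1/(60d)}\rfloor,\qquad\eta=e^{-\sqrt N}.$$
For each index $m$ we consider three runs.
\begin{itemize}
\item The \emph{main run} consists of the GGS iterates $y^{(k)}$, $0\le k\le2N$.
\item The \emph{frozen run} $\hat y^{(k)}$, $0\le k\le N$, starts at $y^{(0)}$. Its sweeps use \eqref{eq:sweep} for $i\ne m$ and set the $m$th component to zero.
\item The \emph{perturbed run} $\check y^{(k)}$, $N\le k\le2N$, starts at $y^{(N)}+\eta^2e_m$ and follows \eqref{eq:sweep}.
\end{itemize}
Let $v^1,\ldots,v^{4N}$ be the queries of all these sweeps, and define the symmetric convex set
$$\mathcal K_m=\Big\{v=\sum_t\alpha_tv^t:\ \|v\|\le1,\ \sum_t|\alpha_t|\le2e^{N^2}\Big\}.$$
The large coefficients allow us to normalize very small differences of queries.

\begin{lem}\label{lem:moments}
Let $\gamma\in[-1,1]^n$ be deterministic. With probability at least $1-e^{-N}$, we have $\max_i\|\xi_i\|\le C\sqrt n$ and
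\begin{equation}\label{eq:moments}
\Big|\sum_i\gamma_i\big((\xi_i^\top v)^r-\phi_{i,r}(v)\big)\Big|\le n^{3/4}\qquad\text{for all }m,\ v\in\mathcal K_m,\ 1\le r\le d.
\end{equation}
\end{lem}

\begin{proof}
Let $G^{(l)}=(g^{(l)}_{ij})$, $l=1,2$, with zero diagonal. Divide the indices into $J$ consecutive intervals of length at most $2n/J$, where $J$ is a large constant. By Lemma~\ref{lem:norm}, outside an event of probability $Ce^{-cn}$, we have $\|b\|\le C\sqrt n$ and $\|G^{(l)}_L\|,\|G^{(l)}_U\|\le C$, and all $J$ diagonal blocks of $G_L^{(l)}$ have norm at most $1/4$. Call this the regular event. On it, $\|\xi_i\|\le C\sqrt n$. A sweep solves
$$y+G^{(1)}_Ly^++G^{(2)}_Ly^-=b-G^{(1)}_U(y')^+-G^{(2)}_U(y')^-.$$
Forward substitution over the $J$ intervals shows that $y$ is a $C$-Lipschitz function of $(b,y')$. The same holds for frozen sweeps, in which row $m$ of the data is replaced by zero.

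Now carry out the three runs for a given $m$ with rounding, as a protocol with $R=4N$ rounds. In each sweep, player $i$ evaluates the right-hand side of \eqref{eq:sweep} at the rounded iterates and writes the nearest multiple of $e^{-N^3}$. In frozen sweeps player $m$ does so too, but the $m$th component of the iterate is set to zero. If a number exceeds $e^{N^2}$ in modulus, an overflow symbol is written from then on. The alphabet has at most $e^{2N^3}$ symbols, so we may take $p=8N^4$. Since $p^{2d+1}\sqrt R\le C_dn^{0.21}$, the bound in Lemma~\ref{lem:protocol} is at most $C_dn^{0.71}$ for all degrees up to $d$.

Rounding amounts to changing each $b_i$ by at most $e^{-N^3}$ in each sweep. So on the regular event all numbers written are at most $C^N\sqrt n$ in modulus, no overflow occurs, and the rounded queries satisfy $\|\bar v^t-v^t\|\le C^Ne^{-N^3}$. Given $v=\sum\alpha_tv^t\in\mathcal K_m$, put $\bar v=\sum\alpha_t\bar v^t$. The transcript determines every $\bar v^t$, and it determines $\xi_i^\top\bar v^t$ to within $e^{-N^3}$. Hence, for every value $\xi$ of $\xi_i$ consistent with the transcript,
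$$|\xi^\top\bar v-\xi_i^\top v|\le4e^{N^2-N^3}+C\sqrt n\,\|\bar v-v\|\le e^{-N^3/2}.$$
Thus the conditional moment of order $r$ in Lemma~\ref{lem:protocol}, evaluated at $\bar v$, differs from $(\xi_i^\top v)^r$ by at most $1/n$. Also $|\phi_{i,r}(\bar v)-\phi_{i,r}(v)|\le1/n$ and $\|\bar v\|\le2$. This gives \eqref{eq:moments}, and a union bound over $m$ and $r$ completes the proof.
\end{proof}

The next lemma shows that the signs of the iterates are balanced. For $s>0$ define
$$h_s(t,\zeta)=\frac{\zeta\,(|t|-|t-s\zeta|)}{s}=\zeta^2\int_0^1\sgn(t-\theta s\zeta)\,d\theta.$$

\begin{lem}\label{lem:odd}
For $\tau,\vartheta\in(0,1]$ there is $d\ge4$, depending only on $K,\tau,\vartheta$, with the following property. If $n$ is large and \eqref{eq:moments} holds for some $\gamma\in[0,1]^n$, then
\begin{equation}\label{eq:odd}
\Big|\sum_i\gamma_i\,h_s(\xi_i^\top u,\xi_i^\top v)\Big|\le\tau^2n
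\end{equation}
for all $m$, all $u,v\in\mathcal K_m$ and all $s>0$ with $\max\{s,u_1\}\ge\vartheta$.
\end{lem}

\begin{proof}
Otherwise there are counterexamples for every $d$, with $n\to\infty$ as $d\to\infty$. Let $\nu_d$ be the measure on $\R^2$ with mass $\gamma_i/n$ at $(\xi_i^\top u,\xi_i^\top v)$. Let $\nu_d'$ be the mixture, with the same weights, of the laws of these points when $u,v$ are held fixed and $\xi_i$ is resampled. Applying \eqref{eq:moments} to convex combinations of $u$ and $v$ shows that each fixed moment of $\nu_d-\nu'_d$ tends to zero.

The measures $\nu_d'$ are symmetric, have mass at most one, and have uniformly subgaussian tails. Along a subsequence they converge, weakly and in all moments, to a symmetric measure $\nu$ that is determined by its moments. Hence $\nu_d\to\nu$ weakly, with bounded fourth moments. We may also assume that $s\to s_*\in[0,\infty]$.

Put $h_0=\zeta^2\sgn t$ and $h_\infty=-\zeta|\zeta|$. Then $|h_s|\le\zeta^2$, and $h$ is jointly continuous on $[0,\infty]\times\R^2$ except where $s=t=0$. If $s_*=0$, then eventually $u_1\ge\vartheta$. The independent summand $u_1b_i$ then makes the density of the first marginal of $\nu_d'$ at most $K/\vartheta$, so $\nu\{t=0\}=0$. In every case $\int h_s\,d\nu_d\to\int h_{s_*}d\nu$. This limit is zero because $h_{s_*}(-t,-\zeta)=-h_{s_*}(t,\zeta)$, a contradiction.
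\end{proof}

We now build two Lyapunov functions. For $z\in\R^2$ and $i\ne j$, let
$$Q_{ij}(z)=z^\top\E[g_{ij}g_{ij}^\top]z,\qquad W_{ij}=\tfrac12\E\big[(g^{(1)}_{ij})^2-(g^{(2)}_{ij})^2\big].$$
Put $W_{ii}=0$, so that $|W|\le V$. For $t\ne\tilde t$ we have $\psi(t)-\psi(\tilde t)=(t-\tilde t)(\theta,1-\theta)^\top$, where $\theta\in[0,1]$ and $2\theta-1=(|t|-|\tilde t|)/(t-\tilde t)$. Convexity of $Q_{ij}$ gives
\begin{equation}\label{eq:Q}
Q_{ij}\big(\psi(t)-\psi(\tilde t)\big)\le V_{ij}(t-\tilde t)^2+W_{ij}(t-\tilde t)(|t|-|\tilde t|),
\end{equation}
with equality if $t\tilde t\ge0$. For $z=(z_j)\in(\R^2)^n$ and a parameter $\tau>0$, define
$$F(z)=\sum_i\sum_{j>i}w_iQ_{ij}(z_j),\qquad Z_\pm(y,\tilde y)=F\big(\Psi(y)-\Psi(\tilde y)\big)\pm\tau\|y-\tilde y\|^2.$$
Note that $0\le F(z)\le C\|z\|^2$.

\begin{lem}\label{lem:lyap}
Let $\eps\in(0,1/2]$ and $\mu=(1+\eps/4)\lambda$. There are $\tau$ and $d$, depending only on $K$ and $\eps$, and an event $\mathcal G$ of probability at least $1-Ce^{-N}$, on which $\max_i\|\xi_i\|\le C\sqrt n$ and the following hold.
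\begin{itemize}
\item[(i)] For $1\le k\le2N$,
$$Z_+(y^{(k)},0)\le Cn\sum_{j=0}^k\mu^j,\qquad Z_-(y^{(k)},0)\ge cn\max\{1,\lambda_-^{k-1}\}.$$
\item[(ii)] Suppose that $\rho(V)\le1-\eps$. Let $y'\to y$ be a sweep of the main run, and let $\tilde y'\to\tilde y$ be a sweep of any of the three runs, for any $m$. Put $\chi=y_m^2$ if the second sweep is frozen, and $\chi=0$ otherwise. Then
\begin{equation}\label{eq:up}
Z_+(y,\tilde y)\le\mu Z_+(y',\tilde y')+C(\chi+e^{-N^2}).
\end{equation}
If the second sweep is not frozen and $y_i\tilde y_i\ge0$ for all $i$, then also
\begin{equation}\label{eq:low}
Z_-(y,\tilde y)\ge\lambda_-Z_-(y',\tilde y')-Ce^{-N^2}.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
We will choose $\tau$ small in terms of $K$ and $\eps$, then $\vartheta$, and then $d$ by Lemma~\ref{lem:odd}. The five deterministic vectors $w$, $f$, $W_L^\top w$, $W_L^\top f$ and $W_U^\top w$ have components bounded by $C$. Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:moments} holds for the rescaled positive and negative parts of each. On $\mathcal G$, both \eqref{eq:moments} and \eqref{eq:odd} hold for the five vectors, up to a factor $C$.

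(i) Let $y'\to y$ be a sweep of the main run with query $v$. Put $F_1=F(\Psi(y))$, $F_0=F(\Psi(y'))$, $H_1=\|y\|^2$, $H_0=\|y'\|^2$ and
$$\mathcal R=\tau^2n\|v\|^2=\tau^2(n+H_1+H_0).$$
For $\gamma\in\{w,f\}$, apply \eqref{eq:moments} with $r=2$ to $v/\|v\|$. This gives
\begin{equation}\label{eq:second}
\sum_i\gamma_iy_i^2=\sum_i\gamma_i\Big(\E b_i^2+\sum_{j<i}Q_{ij}(\psi(y_j))+\sum_{j>i}Q_{ij}(\psi(y'_j))\Big)+O(\mathcal R).
\end{equation}
By \eqref{eq:Q}, $Q_{ij}(\psi(y_j))=V_{ij}y_j^2+W_{ij}y_j|y_j|$. Since $h_1(t,t)=t|t|$, estimate \eqref{eq:odd} shows that the terms with $W_{ij}$ contribute $O(\mathcal R)$, both to the sum over $j<i$ and to $F_1$. In particular, $F_1=w^\top V_U(y\circ y)+O(\mathcal R)$. Move $\gamma^\top V_L(y\circ y)$ to the left-hand side of \eqref{eq:second} and use \eqref{eq:weights}. For $\gamma=w$ and $\gamma=f$ we obtain, respectively,
$$F_1=\lambda F_0+\lambda\sum_iw_i\E b_i^2+O(\mathcal R),\qquad H_1\le C(F_0+n)+O(\mathcal R).$$
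By (A2), $c\le\E b_i^2\le C$. For small $\tau$, the second relation gives $H_1\le C(F_0+n+\tau^2H_0)$. Substituting this, we find
\begin{equation}\label{eq:algebra}
\begin{aligned}
F_1+\tau H_1&\le(\lambda+C\tau)F_0+C\tau^2H_0+Cn\le\mu(F_0+\tau H_0)+Cn,\\
F_1-\tau H_1&\ge(\lambda-C\tau)F_0-C\tau^2H_0+cn\ge\lambda_-(F_0-\tau H_0)+cn,
\end{aligned}
\end{equation}
provided $\tau$ is small. Initially $Z_+(y^{(0)},0)\le Cn$ and $Z_-(y^{(0)},0)\ge-C\tau n$. So $Z_-(y^{(1)},0)\ge cn$ for small $\tau$, and (i) follows by induction.

(ii) Now $\mu\le1-\eps/2$ by Lemma~\ref{lem:weights}, so (i) gives $\|y^{(k)}\|^2\le Cn/(\tau\eps)$. This bound does not depend on $\vartheta$. We can therefore choose $\vartheta$ so that all queries of the main run have norm at most $1/\vartheta$.

Let $v,\tilde v$ be the queries of the two sweeps, and put $\delta=y-\tilde y$, $z=\Psi(y)-\Psi(\tilde y)$ and $z'=\Psi(y')-\Psi(\tilde y')$. This time let $F_1=F(z)$, $F_0=F(z')$, $H_1=\|\delta\|^2$, $H_0=\|y'-\tilde y'\|^2$ and
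$$s=\|v-\tilde v\|+e^{-N^2},\qquad\mathcal R=\tau^2(H_1+H_0)+\chi+e^{-N^2}.$$
Then $\tau^2ns^2=O(\mathcal R)$, and both $u=v/\|v\|$ and $(v-\tilde v)/s$ lie in $\mathcal K_m$, with $u_1\ge\vartheta$. Put $\zeta_i=\xi_i^\top(v-\tilde v)/s$. We have
\begin{equation}\label{eq:ident}
\delta_i^2=s^2\zeta_i^2,\qquad\delta_i(|y_i|-|\tilde y_i|)=s^2h_{s/\|v\|}(\xi_i^\top u,\zeta_i),
\end{equation}
except for $i=m$ in a frozen sweep. In that case the left-hand sides are at most $\chi$ in modulus. The right-hand sides are at most $Cs^2\sqrt n$, since \eqref{eq:moments} with $r=4$ gives $\sum_i\zeta_i^4\le Cn$. So the exception costs only $O(\mathcal R)$.

For $\gamma\in\{w,f\}$, estimate \eqref{eq:moments} with $r=2$ now gives
$$\sum_i\gamma_i\delta_i^2=\sum_i\gamma_i\Big(\sum_{j<i}Q_{ij}(z_j)+\sum_{j>i}Q_{ij}(z'_j)\Big)+O(\mathcal R).$$
By \eqref{eq:Q}, \eqref{eq:ident} and \eqref{eq:odd},
$$\sum_i\sum_{j<i}\gamma_iQ_{ij}(z_j)\le\gamma^\top V_L(\delta\circ\delta)+O(\mathcal R),\qquad F_1\le w^\top V_U(\delta\circ\delta)+O(\mathcal R).$$
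With \eqref{eq:weights}, these relations yield
$$F_1\le\lambda F_0+O(\mathcal R),\qquad H_1\le CF_0+O(\mathcal R).$$
If $y_i\tilde y_i\ge0$ for all $i$, then equality holds in \eqref{eq:Q}, and so $F_1=\lambda F_0+O(\mathcal R)$. For small $\tau$ we have $H_1\le C(F_0+\tau^2H_0+\chi+e^{-N^2})$. Substituting this as in \eqref{eq:algebra} proves \eqref{eq:up} and \eqref{eq:low}.
\end{proof}

Lemma~\ref{lem:lyap} covers only $2N$ sweeps. The two auxiliary runs carry the estimate to all later ones.

\begin{thm}\label{thm:conv}
Assume (A1)--(A3), let $\eps\in(0,1/2]$, and suppose that $\rho(V)\le1-\eps$, so that $\lambda_+\le1-\eps/2$. If $n\ge C_\eps$, then with probability at least $1-\exp(-n^{c_\eps})$ the following hold.
\begin{itemize}
\item[(i)] The sequence \eqref{eq:ggs} converges to a solution $x_*$ of GAVEs~\eqref{eq:gave} that has no zero component, and
$$\|x^{(k)}-x_*\|^2\le C_\eps\,n\,\lambda_+^k\qquad\text{for all }k\ge0.$$
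\item[(ii)] The Gauss-Seidel iteration matrix $T_*$ of $A-B\,\mathrm{diag}(\sgn x_*)$, which propagates the error near $x_*$, satisfies
$$c_\eps\lambda_-^k\le\max_m\|T_*^ke_m\|^2\le C_\eps\lambda_+^k\qquad\text{for }0\le k\le n^{c_\eps}.$$
\end{itemize}
\end{thm}

\begin{proof}
We work on the event $\mathcal G$ of Lemma~\ref{lem:lyap}. Recall that $c\le\mu\le1-\eps/2$, that $N$ grows like a positive power of $n$, and that $\|y^{(k)}\|^2\le C_\eps n$ for $k\le2N$.

Firstly, apply \eqref{eq:up} to consecutive sweeps of the main run. Since $e^{-N^2}\le\mu^{2N}$, we get
\begin{equation}\label{eq:steps}
\|y^{(k+1)}-y^{(k)}\|^2\le C_\eps n\mu^k,\qquad0\le k<2N.
\end{equation}
In particular, $\|y^{(k)}-y^{(N)}\|\le\eta/4$ for $N/2\le k\le2N$.

Secondly, we show that no component of $y^{(N)}$ is very small. Suppose that $|y^{(N)}_m|\le\eta$. Then $|y_m^{(k)}|\le2\eta$ for $N/2\le k\le N$. Applying \eqref{eq:up} to the main and frozen runs gives, for $k=N-1$ and $k=N$,
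$$\tau\|y^{(k)}-\hat y^{(k)}\|^2\le C\sum_{j=1}^k\mu^{k-j}\big((y_m^{(j)})^2+e^{-N^2}\big)\le C_\eps(\eta^2+n\mu^{N/2})\le C_\eps\eta^2.$$
So the queries $v$ and $\hat v$ of the $N$th sweeps of these runs differ by at most $C_\eps\eta/\sqrt n$ in norm. Since $\xi_m^\top v=y_m^{(N)}$ and $\|\xi_m\|\le C\sqrt n$, it follows that $|\xi_m^\top\hat v|\le C_\eps\eta$. But $\hat v$ is independent of $\xi_m$ and has first component $1$. By the density bound on $b_m$, the event $|\xi_m^\top\hat v|\le C_\eps\eta$ has unconditional probability at most $C_\eps\eta$. After discarding events of total probability at most $C_\eps n\eta$, we thus have $|y_m^{(N)}|>\eta$ for all $m$. The ball $\mathcal B$ of radius $\eta$ about $y^{(N)}$ then lies in an open orthant $\mathcal O$. The total failure probability is at most $Ce^{-N}+C_\eps n\eta\le\exp(-n^{c_\eps})$.

Thirdly, replace $\Psi$ in \eqref{eq:sweep} by the linear map that agrees with it on $\mathcal O$. This defines an affine sweep, whose linear part we call $T$. For an input in $\mathcal O$, the true and affine sweeps coincide as soon as either output lies in $\mathcal O$, because each triangular system has only one solution. By \eqref{eq:up},
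$$\|\check y^{(N+k)}-y^{(N+k)}\|^2\le C_\eps\eta^4\mu^k,\qquad0\le k\le N.$$
Both runs therefore stay in $\mathcal B$, and their difference is $\eta^2T^ke_m$. Hence
\begin{equation}\label{eq:columns}
\|T^ke_m\|^2\le C_\eps\mu^k\qquad\text{for all }m\text{ and }0\le k\le N.
\end{equation}
Summing over $m$ gives $\|T^k\|^2\le C_\eps n\mu^k$ for $k\le N$. With $\mu_1=(1+\eps/3)\lambda$, we get $\|T^N\|^2\le\mu_1^N$ for large $n$. So $\|T^k\|^2\le C_\eps n\mu_1^k$ for every $k\ge0$.

The affine iteration started at $y^{(N)}$ has increments $T^k(y^{(N+1)}-y^{(N)})$. By \eqref{eq:steps}, their squared norms are at most $C_\eps n^2\mu_1^{N+k}\le\lambda_+^{N+k}$. The sum of their norms is less than $\eta$. Thus the affine iteration never leaves $\mathcal B$, and it coincides with the GGS iteration forever. We conclude that $\|y^{(k+1)}-y^{(k)}\|^2\le C_\eps n\lambda_+^k$ for all $k\ge0$. The iterates converge at the stated rate to a point of $\mathcal O$, and passing to the limit in \eqref{eq:ggs} shows that $x_*$ solves \eqref{eq:gave}. This proves (i).

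The matrices $T$ and $T_*$ are similar through a diagonal matrix with entries in $[K^{-1},K]$, so \eqref{eq:columns} gives the upper bound in (ii). For the lower bound, note that on $\mathcal O$ we have $Z_-(y,\tilde y)=\sum_j\omega_j(y_j-\tilde y_j)^2$ and $Z_-(y,0)=\sum_j\omega_jy_j^2$, with coefficients $\omega_j$ depending only on $\mathcal O$. Since $Z_-(y^{(N)},0)\ge cn$ and $\|y^{(N)}\|^2\le C_\eps n$, some $m$ has $\omega_m\ge c_\eps$. For this $m$, apply \eqref{eq:low} to the main and perturbed runs. For $k\le N$ we obtain
$$C\eta^4\|T^ke_m\|^2\ge Z_-(y^{(N+k)},\check y^{(N+k)})\ge\omega_m\eta^4\lambda_-^k-CNe^{-N^2}\ge\tfrac12\omega_m\eta^4\lambda_-^k.$$
This proves (ii).
\end{proof}

\begin{rem}\label{rem:major}
Part (i) uses only upper estimates. It therefore remains true without (A3) if $V$ is replaced, in the hypothesis and in the definitions of $\lambda,w,f$, by any deterministic $\bar V\ge V$ with zero diagonal and off-diagonal entries in $[1/(Kn),K/n]$. Indeed, \eqref{eq:Q} still holds with $\bar V$. If moreover $\bar V\ge V+|W|$, then \eqref{eq:Q} holds with $\bar V$ and without its last term. Lemma~\ref{lem:odd}, the only step that needs symmetry, can then be omitted. In that case it suffices that the pairs $(a_{ij},b_{ij})$ be centered, and the $b_i$ need not be centered.
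\end{rem}

The next theorem shows that the bound on $\rho(V)$ in Theorem~\ref{thm:conv} cannot be raised above $1$.

\begin{thm}\label{thm:div}
Assume (A1)--(A3), let $\eps\in(0,1/2]$, and suppose that $\rho(V)\ge1+\eps$, so that $\lambda_-\ge1+\eps/4$. If $n\ge C_\eps$, then with probability at least $1-\exp(-n^{c_\eps})$ the sequence \eqref{eq:ggs} satisfies
$$c_\eps\,n\,\lambda_-^k\le\|x^{(k)}\|^2\le C_\eps\,n\,\lambda_+^k\qquad\text{for }1\le k\le n^{c_\eps}.$$
\end{thm}

\begin{proof}
By Lemma~\ref{lem:weights}, $\mu\ge\lambda\ge1+\eps$, so $\sum_{j\le k}\mu^j\le C_\eps\lambda_+^k$. Also $Z_-(y,0)\le C\|y\|^2$ and $\tau\|y\|^2\le Z_+(y,0)$. The claim now follows from Lemma~\ref{lem:lyap}(i).
\end{proof}

\begin{rem}
When $D_B=0$, formula \eqref{eq:V} becomes $V_{ij}=\E(a_{ij}^2+b_{ij}^2)/a_{jj}^2$. For deterministic moduli we then have $(I-V)D_A^2=\langle A\circ A\rangle-B\circ B$, which gives \eqref{eq:new}. When $B=I$, both theorems apply to the method of \cite{edhs2017}, with $V_{ij}=(a_{jj}^2+1)(a_{jj}^2-1)^{-2}\,\E a_{ij}^2$. When $B=0$, they apply to the classical Gauss-Seidel method.
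\end{rem}

\section{Examples}\label{sec:ex}
We evaluate the criterion for three families. In each of them $b$ is a standard Gaussian vector independent of the matrices, and $x^{(0)}=0$. The numbers below come from the formulas and are not experimental results.

\subsection{GAVEs with entries of equal modulus}
\begin{exam}\label{ex:iid}
Let $D_A=I$ and $D_B=0$. For $i\ne j$ let $a_{ij}=\pm\alpha/\sqrt n$ and $b_{ij}=\pm\beta/\sqrt n$, with independent fair signs and fixed $\alpha,\beta\ge0$, not both zero. Then $V_{ij}=r/n$ with $r=\alpha^2+\beta^2$. So Theorem~\ref{thm:conv} applies if $r<1$, and Theorem~\ref{thm:div} applies if $r>1$. By \eqref{eq:root}, $\lambda$ tends to the root of
\begin{equation}\label{eq:limit}
\frac{\lambda\ln\lambda}{\lambda-1}=r.
\end{equation}
Some values are listed in Table~\ref{tab}.

For comparison, \eqref{eq:old} requires $\alpha+\beta<\sqrt n/(n-1)$. When $\alpha=0$, we have $\|B\|\to2\beta$ \cite{ybk}. The usual norm condition $\|A^{-1}B\|<1$ then stops at $\beta=1/2$, whereas Theorem~\ref{thm:conv} covers all $\beta<1$.
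\end{exam}

\begin{table}[ht]
\centering
\caption{The limiting factor $\sqrt\lambda$ given by \eqref{eq:limit}.}\label{tab}
\begin{tabular}{cccccc}\hline
$\sqrt r$&0.216&0.430&0.680&0.860&0.948\\
$\sqrt\lambda$&0.10&0.25&0.50&0.75&0.90\\\hline
\end{tabular}
\end{table}

\subsection{GAVEs arising from LCP}
The LCP asks for $z\ge0$ with $Mz+q\ge0$ and $z^\top(Mz+q)=0$. As in \cite{luo2025}, take $A=M+\Omega$, $B=\Omega-M$, $b=-q$ and $z=|x|+x$, where $\Omega$ is a positive diagonal matrix and $m_{ii}>0$. Then $g_{ij}=(m_{ij}/m_{jj},0)^\top$ and $z_i=y_i^+/m_{ii}$, so \eqref{eq:sweep} becomes
$$z_i^{(k+1)}=\frac1{m_{ii}}\Big(-q_i-\sum_{j<i}m_{ij}z_j^{(k+1)}-\sum_{j>i}m_{ij}z_j^{(k)}\Big)^+.$$
This is the projected Gauss-Seidel method \cite{cryer}. It does not contain $\Omega$, which explains the insensitivity to $\Omega$ observed and left open in \cite[Example~4.2]{luo2025}.

\begin{exam}
Let $\Omega=I$, $m_{ii}=1$ and $m_{ij}=\pm\sigma/\sqrt n$ for $i\ne j$, with independent fair signs and fixed $\sigma>0$. Then $V_{ij}=\sigma^2/(2n)$. The threshold is $\sigma=\sqrt2$, and the limit of $\lambda$ is given by \eqref{eq:limit} with $r=\sigma^2/2$. By contrast, $M+M^\top$ ceases to be positive definite for large $n$ once $\sigma>1/\sqrt2$; see \cite{clenet}. The value $\sqrt2$ agrees with the transition predicted in \cite{bunin} for Lotka-Volterra equilibria. These solve the LCP with $q=-\mathbf1$, a right-hand side that (A2) does not cover.
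\end{exam}

\subsection{GAVEs with a singular matrix $B$}
\begin{exam}
Let $A=I$. For $j\ge2$ let $b_{1j}$ and $b_{j1}$ equal $\pm2/\sqrt n$ with independent fair signs, and let all other entries of $B$ vanish. The matrix $\bar V=V+(\mathbf1\mathbf1^\top-I)/(2n)$ has $\rho(\bar V)\le1/2+4/\sqrt n$. By Remark~\ref{rem:major}, the GGS method converges with high probability.

On the other hand, for $D=\mathrm{diag}(d_1,\ldots,d_n)$,
$$\det(A-BD)=1-d_1\sum_{j\ge2}b_{1j}b_{j1}d_j.$$
For every realization, this takes both values $1\pm4(n-1)/n$ on $\{|D|\le I\}$, and so it vanishes somewhere on that set. By \cite{wush2021}, unique solvability fails for some right-hand side. No convergence criterion that implies unique solvability for all $b$ can therefore cover this example.
\end{exam}

\section{Conclusion}\label{sec:con}
For dense GAVEs with independent symmetric data satisfying (A1)--(A3), the $M$-matrix condition on the moduli gives way to an $M$-matrix condition on the mean squares. Below the threshold $\rho(V)=1$, the GGS method converges linearly with high probability, with an explicit bound on the factor. Above it, the iterates grow geometrically for polynomially many sweeps.

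The results require a fixed margin from the threshold and an initial vector that does not depend on the random data. They do not assert that the solution is unique, and above the threshold they say nothing about sweeps beyond the first $n^c$. The constants are not explicit, because Lemma~\ref{lem:odd} is proved by compactness. Sparse matrices, whose nonzero entries may be much larger than $n^{-1/2}$, remain to be studied.

\end{document}
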